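# The Optimal Loss-Uniform Radius of Oracle-Based Uncertainty Sets under Bounded Noise

Claude

*Autonomous unpublished manuscript*

Cao and Gao construct a parameter uncertainty set by perturbing the residuals in the first-order condition of a learning oracle. We ask which radius covers the true parameter for every differentiable residual loss whose score is continuous and has mean zero. For i.i.d. noise with any centered law on $[-1,1]$, we determine this radius up to a factor depending only on the noise variance. The result covers fixed designs, and adaptive designs with bounded gradients and a nondegenerate Gram matrix. The lower bounds require confidence at least $0.9$, a mild sample-size condition and, in the adaptive case, at least two parameters. With $n$ observations, $d$ parameters and a fixed design, the squared radius has order $d$ if the noise satisfies a Poincaré inequality and order $\sqrt{nd}$ if its support is disconnected. Every intermediate power of $n$ occurs. Randomizing the perturbations restores the least-squares order for all these losses and noise laws.

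*Key words*: contextual optimization; uncertainty set; M-estimation; adaptive design; lower bound

## 1. Introduction

Robust and optimistic decision rules need a set that contains the unknown parameter with high probability. Cao and Gao [7] propose one recipe for a broad class of M-estimators. They keep every parameter that solves the estimating equation after the residuals are moved by a vector of norm at most $\rho$. The geometry of the set then comes from the learning oracle, and only $\rho$ has to be chosen.

For a general loss, they observe that $\rho^2=\sum_i\epsilon_i^2$ suffices, which is of order $n$. Their sharper results concern equations that are linear in the residuals. For an ellipsoidal surrogate of the set, they state squared radii of order $d$ offline and $d^2\log^2n$ online. This leaves open how far the order $n$ can be reduced for general M-estimators.

We answer this question separately for each bounded noise law $\mu$. The answer is

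$$\mathcal R_\mu(n,k)=k+\sup_{w:\ \mathrm{Lip}(w')\le1}\Big\{\sqrt{nk\,\mathrm{Var}\,w(\epsilon)}-n\,\mathbb E\,w'(\epsilon)^2\Big\},\qquad \epsilon\sim\mu,\tag{1}$$

where $k$ depends on the type of design. Throughout, the noise is i.i.d. on $[-1,1]$ with mean zero and variance $\sigma^2>0$. The loss is a $C^1$ function of the residual, and its derivative has mean zero. Our contributions are as follows.

(I) For fixed designs, $\rho^2=C\mathcal R_\mu(n,k)$ with $k=d+\log(1/\delta)$ gives coverage $1-\delta$ for every loss and every differentiable model. If $\delta\le1/10$ and $n\ge2k/\sigma^2$, then $c\sigma^2\mathcal R_\mu(n,k)$ is too small for some strongly convex loss in a linear model (Section 3.1).

(II) For adaptive designs with gradients bounded by one and Gram matrix at least $\lambda_0I$, where $\lambda_0\le1$, the same bounds hold with $k=d\log(en/\lambda_0)+\log(1/\delta)$. The lower bound also requires $2\le d\le\sqrt n$ (Section 3.2).

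(III) A randomized version of the set has coverage $1-\delta$ at $\rho^2=Ck$ in both settings. For least squares it equals the original set (Section 4).

(IV) For one analytic, even, strictly convex loss, a squared radius below $c\sqrt{nd}$ typically makes the robust value overstate the optimal reward. A second example shows that the offline guarantee stated in [7] for the ellipsoidal surrogate fails for nonlinear models (Section 5).

### Related Literature

*Least Squares.* For the square loss, the oracle-based set is a score region of the kind introduced by Hartley [11]. Under adaptive designs, its coverage follows from the self-normalized bound of Abbasi-Yadkori et al. [1]. Lattimore [13] shows that adaptivity costs a logarithmic factor. Chen et al. [8] show that no nontrivial scale-invariant bound exists when $d\ge2$. Our adaptive design follows the idea behind such lower bounds, which is to record past noise in the direction of later covariates. Those results do not address general losses.

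*Wasserstein Profiles.* The least perturbation that covers the true parameter is a version of the Wasserstein profile of Blanchet et al. [4], with only responses moved and no splitting of mass. For a fixed smooth score $\psi$, their limit theory suggests the scale $d\,\mathbb E\psi^2/\mathbb E\psi'^2$. This ratio can be infinite. Formula (1) shows that the uniform finite-sample answer comes from a constraint on curvature. Gao [9] derives finite-sample Wasserstein radii from transport inequalities, under regularity conditions on the loss class.

*Concentration of Measure.* The closest loss-uniform result that we know follows from Akopyan and Karasev [2, Theorem 4.2], an odd-map version of Gromov's waist theorem [10]. It gives the $\chi^2_d$ radius for Gaussian noise, even losses and fixed designs. We need no symmetry and allow adaptivity. Our upper bounds borrow infimum-convolution inequalities [15, 6], weak Poincaré inequalities [16], Lasry–Lions regularization [12], the Shapley–Folkman bound on duality gaps [3], and a volume argument from universal portfolios [5]. The cost in Section 4 is modeled on Marton's weak transport cost [14].

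Section 2 gives the model and evaluates (1). Sections 3 and 4 contain the main theorems, and Section 5 contains the examples. Complete proofs follow the references.

## 2. The Oracle-Based Set and the Noise Profile

### 2.1. Model and Uncertainty Set

We observe contexts $X_i$, decisions $A_i$ and responses

$$Y_i=f_{\theta^*}(X_i,A_i)+\epsilon_i,\qquad i=1,\dots,n,$$

where $f_\theta$ is differentiable in $\theta\in\mathbb R^d$. A design is *fixed* if the pairs $(X_i,A_i)$ are deterministic, and *adaptive* if they may depend on earlier observations. Write $g_i=\nabla f_{\theta^*}(X_i,A_i)$ and $V_t=\sum_{i\le t}g_ig_i^\top$. The letters $c,C$ denote positive absolute constants.

**Assumption 1.** *The law $\mu$ is supported on $[-1,1]$, with mean zero and variance $\sigma^2>0$. Each $\epsilon_i$ has law $\mu$ and is independent of the history up to and including $(X_i,A_i)$.*

**Assumption 2.** *The loss has the form $\ell(y-f)$ with $\ell\in C^1(\mathbb R)$, and its score $\psi=\ell'$ satisfies $\int\psi\,d\mu=0$.*

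Assumption 2 makes the estimating equation unbiased at $\theta^*$. It holds for every even $C^1$ loss when $\mu$ is symmetric. With unit weights, the set of [7, Section 2.2] is

$$S_o(\rho)=\Big\{\theta:\ \exists\varepsilon\in\mathbb R^n,\ \|\varepsilon\|_2\le\rho,\ \sum_{i=1}^n\psi\big(Y_i-f_\theta(X_i,A_i)-\varepsilon_i\big)\nabla f_\theta(X_i,A_i)=0\Big\}.$$

Hence $\theta^*\in S_o(\rho)$ if and only if $D\le\rho^2$, where

$$D=\min\Big\{\sum_i(\epsilon_i-z_i)^2:\ z\in\mathbb R^n,\ \sum_i\psi(z_i)g_i=0\Big\}.$$

This problem is feasible because $\psi$ has a zero in $[-1,1]$.

**Remark 1.** Bounded support is necessary for a finite loss-uniform radius. Suppose that $\mu$ is unbounded above. Take $f_\theta=\theta$ and $\psi(z)=(z-b)_+/\mathbb E(\epsilon-b)_+-1$. Then $D\ge(b-\max_i\epsilon_i)_+^2$, and $b$ is arbitrary.

### 2.2. The Noise Profile

Let $\mathcal W$ be the class of functions on $\mathbb R$ with a 1-Lipschitz derivative. Write $\mathrm{Var}(w)$ for the variance under $\mu$, and $\mathcal E(w)=\int w'^2d\mu$. The law $\mu$ satisfies a *Poincaré inequality* if $\mathrm{Var}(w)\le C_P\mathcal E(w)$ on $\mathcal W$ for some finite $C_P$. The uniform law is an example.

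**Lemma 1.** *Let $0<k\le n$. Then $k\le\mathcal R_\mu(n,k)\le4\sqrt{nk}$, and the following hold.*

(i) *For fixed $k$, $\mathcal R_\mu(n,k)$ is bounded in $n$ if and only if $\mu$ satisfies a Poincaré inequality. In that case it is at most $(1+C_P/4)k$.*

(ii) *If the support of $\mu$ is disconnected, then $\mathcal R_\mu(n,k)\asymp_\mu\sqrt{nk}$.*

(iii) *If $\mu$ has density proportional to $|z|^a$ on $[-1,1]$, with $a>1$, then $\mathcal R_\mu(n,k)\asymp_a n^bk^{1-b}$, where $b=\frac{a-1}{2a+2}$.*

## 3. The Optimal Radius

The upper bounds rest on two lemmas. For continuous $\phi$ on $[-1,1]$, define

$$Q\phi(x)=\min_{|z|\le1}\{\phi(z)+(x-z)^2\},\qquad G(u)=\sum_{i=1}^nQ[\langle u,g_i\rangle\psi](\epsilon_i).$$

The function $G$ is concave and $G(0)=0$. The first lemma bounds the duality gap in the nonconvex problem defining $D$.

**Lemma 2.** *Under Assumptions 1 and 2, $D\le\sup_uG(u)+4(d+1)$.*

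The second controls one summand of $G$, however irregular the score is.

**Lemma 3.** *Let $k>0$, $\mathcal R=\mathcal R_\mu(n,k)$ and $\beta=k/(256\mathcal R)$. Let $\phi$ be continuous with $\int\phi\,d\mu=0$, and put $\gamma=-\int Q\phi\,d\mu$. Then $\gamma\ge0$ and*

$$\log\int e^{s\beta Q\phi}d\mu\le(s^2/2-s)\beta\gamma+k/n\qquad\text{for }|s|\le1.\tag{2}$$

The proof places a function of bounded curvature between $Q\phi$ and $\phi$. This is how $\mathcal W$ enters the answer.

### 3.1. Fixed Design

**Theorem 1 (Optimal radius for fixed design).** *Let Assumption 1 hold, let $\delta\in(0,1)$, and set $k=d+\log(1/\delta)$.*

(I) *Suppose that $\delta\le1/10$ and $n\ge2k/\sigma^2$. There are a strongly convex $C^2$ loss satisfying Assumption 2 and a fixed design in the model $f_\theta(a)=a^\top\theta$, with $\|A_i\|_2\le1$ and $V_n\succeq I$, such that*

$$\mathbb P\{\theta^*\notin S_o(\rho)\}>\delta\qquad\text{whenever }\rho^2\le c\sigma^2\mathcal R_\mu(n,k).$$

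*The loss may depend on $\mu,n,k$. It is even if $\mu$ is symmetric.*

(II) *For every model, fixed design and loss satisfying Assumption 2,*

$$\mathbb P\{\theta^*\notin S_o(\rho)\}\le\delta\qquad\text{whenever }\rho^2\ge C\mathcal R_\mu(n,k).$$

For (I), we turn a near-maximizer of (1) into a score. Its variance makes the estimating equation fluctuate, while its small slope under $\mu$ makes these fluctuations expensive to cancel. For (II), we compare integrals of $e^{\beta G}$ and $e^{\beta G/2}$, which avoids the logarithm that a covering argument would introduce.

### 3.2. Adaptive Design

**Theorem 2 (Optimal radius for adaptive design).** *Let Assumption 1 hold, let $\delta\in(0,1)$ and $\lambda_0\in(0,1]$, and set $k=d\log(en/\lambda_0)+\log(1/\delta)$.*

(I) *Suppose that $\delta\le1/10$, $n\ge2k/\sigma^2$ and $2\le d\le\sqrt n$. Then the conclusion of Theorem 1(I) holds with this $k$, for an adaptive design that always satisfies $\|A_i\|_2\le1$ and $V_n\succeq\lambda_0I$.*

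(II) *Consider any model and adaptive design with $\|g_i\|_2\le1$, and any loss satisfying Assumption 2. Let $\rho^2\ge C\mathcal R_\mu(n,k)$. With probability at least $1-\delta$, for every $t\le n$ with $V_t\succeq\lambda_0I$, the set $S_o(\rho)$ built from the first $t$ observations contains $\theta^*$.*

Neither upper bound uses a Hessian bound or the one-point convexity condition of [7]. By Lemma 1, for fixed $\mu$, fixed $\delta\le1/10$, $\lambda_0=1$, and $n,d$ in the stated ranges, the optimal squared radius has the following order.

| Noise law | Fixed design | Adaptive design |
|---|---|---|
| Poincaré inequality | $d$ | $d\log n$ |
| Density as in Lemma 1(iii), $0<b<1/2$ | $n^bd^{1-b}$ | $n^b(d\log n)^{1-b}$ |
| Disconnected support | $\sqrt{nd}$ | $\sqrt{nd\log n}$ |

In a linear model with $V_n\asymp nI$, the least-squares interval for a unit linear reward has width of order $\rho/\sqrt n$. Under two-point noise, a radius that is valid for every loss therefore gives width at least of order $(d/n)^{1/4}$, compared with the usual $(d/n)^{1/2}$.

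## 4. A Randomized Uncertainty Set

The lower bounds disappear if a residual may be moved far with small probability. With the data held fixed, let $S_r(\rho)$ consist of those $\theta$ for which there are bounded random variables $\varepsilon_1,\dots,\varepsilon_n$ satisfying

$$\sum_i\mathbb E_\varepsilon\psi\big(Y_i-f_\theta(X_i,A_i)-\varepsilon_i\big)\nabla f_\theta(X_i,A_i)=0,\qquad\sum_i(\mathbb E_\varepsilon|\varepsilon_i|)^2\le\rho^2.$$

**Theorem 3.** *Theorems 1(II) and 2(II) hold for $S_r$ with $\mathcal R_\mu(n,k)$ replaced by $k$. For the square loss, $S_r(\rho)=S_o(\rho)$. In a linear model, if $0<c_1\le\psi'\le c_2$ and $\hat\theta$ solves the unperturbed equation, then*

$$\{\theta:\|\theta-\hat\theta\|_{V_n}\le\rho\}\subseteq S_o(\rho)\subseteq S_r(\rho)\subseteq\{\theta:\|\theta-\hat\theta\|_{V_n}\le(c_2/c_1)\rho\}.$$

Thus, for well-conditioned losses in linear models, randomization enlarges the set by only a constant factor.

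## 5. Examples

### 5.1. Failure of the Robust Value for a Fixed Loss

For two-point noise, one loss exhibits the $\sqrt{nd}$ barrier at all sample sizes, and the failure affects linear rewards. Let

$$\ell(z)=z^2/2+(1-\cos\pi z)/\pi^2.$$

This loss is even, analytic and strictly convex, and it lies between $z^2/2$ and $z^2$.

**Proposition 1.** *Let $f_\theta(a)=a^\top\theta$ and $\theta^*=0$, with noise uniform on $\{-1,1\}$. Observe each coordinate vector $m$ times, so that $n=md$. If $\rho^2\le\sqrt{nd}/2000$, then with probability at least $1-e^{-d/32}$,*

$$\sup_{\|a\|_2\le1}\ \inf_{\theta\in S_o(\rho)}a^\top\theta\ >\ 0=\max_{\|a\|_2\le1}a^\top\theta^*.$$

### 5.2. The Ellipsoidal Surrogate

Let $\hat V$ be the Gram matrix of the gradients at the estimate $\hat\theta$. Theorem 1 of [7] states a bound on $\|\hat\theta-\theta^*\|_{\hat V}^2$ that depends neither on $n$ nor on the diameter of the parameter set. Its proof applies Hoeffding's inequality to coefficients that depend on the noise through $\hat\theta$. The next example shows that the statement fails for nonlinear models, so our theorems work with $S_o$ directly.

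**Proposition 2.** *For every even $n$, there is a two-parameter model with a fixed design, identity link and noise uniform on $\{-1,1\}$ that satisfies Assumptions 1–3 of [7] with $\kappa_f=1$ and $\alpha=1/3$. In this model, every global least-squares estimate has invertible $\hat V$ and satisfies $\|\hat\theta-\theta^*\|^2_{\hat V}\ge9n/4$. The compact parameter set grows with $n$.*

## 6. Concluding Remarks

For bounded noise, the profile (1) determines how far the radius of the oracle-based set can be reduced uniformly over losses. Adaptivity replaces $d$ by $d\log(en/\lambda_0)$, and randomization removes the dependence on the noise law. We have not optimized constants, and our upper and lower bounds differ by a factor of order $\sigma^{-2}$. The optimal radius for each individual loss is not determined here.

# Proofs of Statements

## Appendix EC.1: Proofs for Section 2

Write $\mathcal R=\mathcal R_\mu(n,k)$. For $w\in\mathcal W$, the minimum of $|w'|$ on $[-1,1]$ is at most $\sqrt{\mathcal E(w)}$. Hence

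$$\sqrt{\mathrm{Var}(w)}\le\max_{[-1,1]}|w'|\le\sqrt{\mathcal E(w)}+2.\tag{EC.1}$$

Maximizing over $\mathcal E(w)$ in (1) gives $\mathcal R\le5k/4+2\sqrt{nk}$. Taking $w=0$ gives $\mathcal R\ge k$.

We also have

$$\mathrm{Var}(w)\le\frac{4\mathcal R}k\Big(\mathcal E(w)+\frac{\mathcal R}n\Big).\tag{EC.2}$$

To see this, insert $tw$ into (1), where $t^2=\mathcal R/(n\mathcal E(w)+\mathcal R)\le1$. This yields $t\sqrt{nk\,\mathrm{Var}(w)}\le2\mathcal R$, which is (EC.2).

*Proof of Lemma 1.* The general bounds were just proved.

(i) A Poincaré inequality bounds the supremum in (1) by $\sup_{x\ge0}(\sqrt{kC_Px}-x)=C_Pk/4$. For the converse, let $n\to\infty$ in (EC.2).

(ii) Let $w'$ be a tent function supported in a gap of the support. Then $\mathcal E(w)=0$ and $\mathrm{Var}(w)>0$.

(iii) Put $r=\frac12(k/n)^{1/(2a+2)}$. For $w'(z)=(r-|z|)_+$, we have $\mathrm{Var}(w)\ge r^4/8$ and $\mathcal E(w)\le r^{a+3}$. Hence $\mathcal R\ge r^2\sqrt{nk}/12$.

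For arbitrary $w\in\mathcal W$, compare $w'$ on $[0,r]$ with $w'$ on $[r,2r]$, and do the same on the negative side. With Cauchy–Schwarz, this gives

$$\sqrt{\mathrm{Var}(w)}\le\int_{-1}^1|w'|\le2r^2+2\int_{r\le|z|\le1}|w'|\le2r^2+C_ar^{(1-a)/2}\sqrt{\mathcal E(w)}.$$

Thus $\mathcal R\le k+2r^2\sqrt{nk}+C_a^2kr^{1-a}/4$. Both bounds have order $n^bk^{1-b}$. □

## Appendix EC.2: Proofs for Section 3

### EC.2.1. Proof of Lemma 2

Let $\mathcal C_i=\{(\psi(z)g_i,(\epsilon_i-z)^2):|z|\le1\}\subset\mathbb R^{d+1}$. The set $\mathcal C=\mathrm{conv}\sum_i\mathcal C_i$ is compact and convex. By the minimax theorem,

$$\min\{b:(0,b)\in\mathcal C\}=\sup_u\min_{(v,b)\in\mathcal C}\{b+\langle u,v\rangle\}=\sup_uG(u).$$

By the Shapley–Folkman lemma, the minimizing point is a sum of points of $\mathrm{conv}\,\mathcal C_i$, all but at most $d+1$ of which lie in $\mathcal C_i$. The set $\psi([-1,1])$ is an interval. Each exceptional point therefore has first component $\psi(z_i)g_i$ for some $|z_i|\le1$. Using these $z_i$ preserves the equation and adds at most $4(d+1)$ to the cost. □

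### EC.2.2. Proof of Lemma 3

Define $q=Q\phi$ on all of $\mathbb R$. Then $q(y)=y^2-\chi(y)$, where $\chi(y)=\max_{|z|\le1}\{2yz-z^2-\phi(z)\}$ is convex. Set

$$w(x)=\max_y\{q(y)-2(x-y)^2\}=2x^2-\min_y\{\chi(y)+(y-2x)^2\}.$$

The optimizer $y(x)$ is a proximal map evaluated at $2x$, so it is nondecreasing and 2-Lipschitz. Differentiating the Moreau envelope gives $w'(x)=4(y(x)-x)$. Therefore $w/4\in\mathcal W$.

For $|x|\le1$, the definition of $q$ gives

$$q(y)\le\phi(x)+(y-x)^2,\qquad q(y)\le q(x)+4|y-x|+(y-x)^2.$$

The first inequality implies $w\le\phi-w'^2/16$ on $[-1,1]$. The second implies $w-q\le4$ there. Also $w\ge q$, by taking $y=x$. Since $\phi$ has mean zero,

$$\gamma\ge\int(w-q)\,d\mu+\mathcal E(w/4),$$

and both terms on the right are nonnegative. By (EC.2) and $\mathcal R\ge k$,

$$\mathrm{Var}(q)\le32\,\mathrm{Var}(w/4)+2\int(w-q)^2d\mu\le\frac{128\mathcal R}k\Big(\mathcal E(w/4)+\frac{\mathcal R}n\Big)+8\int(w-q)\,d\mu\le\frac{128\mathcal R}k\Big(\gamma+\frac{\mathcal R}n\Big).\tag{EC.3}$$

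On $[-1,1]$ we have $\min\phi\le q\le\min\phi+4$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain

$$\log\int e^{s\beta q}d\mu\le-s\beta\gamma+s^2\beta^2\mathrm{Var}(q).$$

Substituting (EC.3) proves (2). □

### EC.2.3. Proofs of Theorems 1(II) and 2(II)

If $\psi$ does not take both signs on $[-1,1]$, then $\psi(\epsilon_i)=0$ almost surely and $D=0$. Otherwise, multiply $\psi$ by a nonzero constant so that $\min\psi=-1$ and $\max\psi\ge1$ on this interval. This leaves the set unchanged. Then $Q[t\psi]\le4-|t|$ on $[-1,1]$, so

$$G(u)\le4n-\sum_i|\langle u,g_i\rangle|.\tag{EC.4}$$

*Fixed design.* If all $g_i$ vanish, then $D=0$. Otherwise restrict $u$ to their span. Put $H=\beta G$ and $\Lambda=-\mathbb EH$. The function $\Lambda$ is convex with $\Lambda(0)=0$. Define

$$Z=\int e^{-\Lambda/2}du,\quad Z_1=\int e^Hdu,\quad Z_2=\int e^{H/2}du,\quad Z_3=\int e^{-H/2-\Lambda}du.$$

By (EC.4), the first three integrals are finite, and $H$ attains its maximum $H^*$ at some $u^*$.

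Concavity gives $H((u+u^*)/2)\ge(H(u)+H^*)/2$, and hence $Z_1\ge2^{-d}e^{H^*/2}Z_2$. Cauchy–Schwarz gives $Z^2\le Z_2Z_3$. Together,

$$e^{H^*/2}\le2^dZ_1Z_3/Z^2.$$

Independence and (2), with $s=1$ and $s=-1/2$, yield

$$\mathbb EZ_1\le e^kZ,\qquad\mathbb EZ_3\le e^k\int e^{-3\Lambda/8}du\le e^k(4/3)^dZ.$$

The last step uses $\Lambda(3u/4)\le\frac34\Lambda(u)$. Apply Markov's inequality to $Z_1$ and $Z_3$. With probability at least $1-\delta$,

$$H^*/2\le d\log(8/3)+2k+2\log(2/\delta)\le5k.$$

Lemma 2 now gives $D\le2560\mathcal R+4(d+1)\le C\mathcal R$.

*Adaptive design.* Let $G_t$ and $D_t$ use the first $t$ observations. If $V_t\succeq\lambda_0I$, then (EC.4) gives $G_t(u)\le4n-\sqrt{\lambda_0}\|u\|_2$. Since $G_t(0)=0$, it suffices to maximize over the ball of radius $4n/\sqrt{\lambda_0}$.

Take a deterministic $1/n$-net $\mathcal N$ of this ball with $|\mathcal N|\le(9n^2/\lambda_0)^d$. For $v\in\mathcal N$, put

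$$G_t^+(v)=\sum_{i\le t}Q\big[(\langle v,g_i\rangle+1/n)\psi\big](\epsilon_i).$$

Because $\psi+1\ge0$ on $[-1,1]$, the map $s\mapsto Q[s\psi](x)+s$ is nondecreasing. Thus $\|u-v\|_2\le1/n$ implies $G_t(u)\le G_t^+(v)+2$.

The coefficients in $G_t^+(v)$ are predictable. By (2) with $s=1$, the process $\exp(\beta G_t^+(v)-tk/n)$ is a supermartingale. Ville's inequality and a union bound show that, with probability at least $1-\delta$,

$$\beta G_t^+(v)\le k+\log(|\mathcal N|/\delta)\le4k\qquad\text{for all }t\le n,\ v\in\mathcal N.$$

Lemma 2 gives $D_t\le1024\mathcal R+2+4(d+1)\le C\mathcal R$. □

### EC.2.4. Proofs of Theorems 1(I) and 2(I)

Take the linear model with $\theta^*=0$. Then $g_i=A_i$ and $Y_i=\epsilon_i$.

*Step 1: the loss.* We construct a mean-zero $\psi\in\mathcal W$ with $\inf\psi'>0$, which is odd if $\mu$ is symmetric. Writing $K=\sqrt{nk\,\mathrm{Var}(\psi)}$ and $P=\sum_i\psi'(\epsilon_i)^2$, it will satisfy

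$$K\ge\frac{\sigma^2\mathcal R}{50},\qquad\max_{[-1,1]}\psi^2\le\frac{n\,\mathrm{Var}(\psi)}{2k},\qquad\mathbb P\{P>6K\}<\delta.\tag{EC.5}$$

The loss is then $\ell(z)=\int_0^z\psi$.

If $\mathcal R\le50k$, take $\psi(z)=\sigma\sqrt{k/n}\,z$. Then $P=K=\sigma^2k$, and (EC.5) follows from $n\ge2k/\sigma^2$.

Otherwise, choose $w\in\mathcal W$ with $\sqrt{nk\,\mathrm{Var}(w)}-n\mathcal E(w)\ge\mathcal R/2$. Let $\psi$ be the mean-zero primitive of

$$\psi'(z)=\max\big\{|w'(z)|,\sqrt{\mathcal R/(2n)}\big\}.$$

If $\mu$ is symmetric, also include $|w'(-z)|$ in the maximum. In either case $\psi\in\mathcal W$.

The increments of $\psi$ dominate those of $w$ in absolute value, so $\mathrm{Var}(\psi)\ge\mathrm{Var}(w)$. Consequently

$$K\ge\mathcal R/2\ge25k,\qquad n\mathcal E(\psi)\le2n\mathcal E(w)+\mathcal R/2\le2K.$$

Since $k\le n$, (EC.1) gives $\mathcal E(\psi)\le2(\sqrt{\mathcal E(\psi)}+2)$, and so $\sqrt{\mathcal E(\psi)}<4$. Hence $|\psi'|\le6$ and $|\psi|\le12$ on $[-1,1]$. The second condition in (EC.5) follows because $n\,\mathrm{Var}(\psi)/(2k)=K^2/(2k^2)>144$.

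Finally, $e^x\le1+2x$ on $[0,1]$ gives $\mathbb Ee^{P/36}\le e^{4K/36}$. Therefore $\mathbb P\{P>6K\}\le e^{-K/18}\le e^{-k}<\delta$.

*Step 2: reduction to a linear statistic.* Define

$$T=\max\Big\{\sum_i\langle u,A_i\rangle\psi(\epsilon_i):\ |\langle u,A_i\rangle|\le1\text{ for all }i\Big\}.$$

Take a maximizer $u$ and a number $\tau\in(0,1]$, and put $t_i=\tau\langle u,A_i\rangle$. Any $z$ feasible for $D$ has $\sum_it_i\psi(z_i)=0$. With $\Delta_i=z_i-\epsilon_i$, Taylor's inequality gives

$$\tau T=\sum_it_i\big(\psi(\epsilon_i)-\psi(z_i)\big)\le\sum_i\Big(\tau|\psi'(\epsilon_i)\Delta_i|+\frac{\Delta_i^2}2\Big)\le\frac{\tau^2P}2+\sum_i\Delta_i^2.$$

Thus $D\ge\tau T-\tau^2P/2$. It suffices to find a design with

$$\mathbb P\{T\ge K/600\}\ge2\delta.\tag{EC.6}$$

Indeed, (EC.5) and the choice $\tau=1/3600$ then give $D\ge\tau K/1200$ with probability greater than $\delta$.

*Step 3: block sums.* We use $B$ blocks of $m=\lfloor n/B\rfloor$ observations, where $k/47\le B\le k$. Any remaining decisions are zero. Let $S_j$ be the sum of $\psi(\epsilon_i)$ over block $j$, and put $s^2=m\,\mathrm{Var}(\psi)$. Since $m\ge n/(2B)$, we have $Bs\ge K/10$.

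The $S_j$ are i.i.d. and centered, and (EC.5) gives $\mathbb ES_j^4\le4s^4$. Hölder's inequality then gives $\mathbb E|S_j|\ge s/2$, so $\mathbb E(S_j)_+\ge s/4$.

For $W\ge0$ and $x\ge0$, Cauchy–Schwarz gives $\mathbb EW\le x+\sqrt{\mathbb EW^2\,\mathbb P\{W\ge x\}}$. Applying this to $\sum_j|S_j|$ and to $(S_j)_+$ yields

$$\mathbb P\Big\{\sum_j|S_j|\ge\frac{Bs}{20}\Big\}\ge\frac15\ge2\delta,\qquad\mathbb P\Big\{S_j\ge\frac s8\Big\}\ge\frac1{64}.\tag{EC.7}$$

*Step 4: the designs.* We consider three designs.

(a) Let $B=d$, and play $e_j$ in block $j$. Then $V_n\succeq I$ and $T=\sum_j|S_j|$.

(b) Let $B=\lfloor\log_{64}(1/(2\delta))\rfloor$, provided that this is at least $d$. Cycle through $e_1,\dots,e_d$ during the first $Bm$ rounds, so that $V_n\succeq I$. The choice $u=(1,\dots,1)$ gives $T\ge\sum_jS_j$. This sum is at least $Bs/8$ with probability at least $64^{-B}\ge2\delta$.

(c) For Theorem 2, put $J=\lfloor\log_{64}(\sqrt n/\lambda_0)\rfloor$. This design is available when $J\ge2$. In each of $\lfloor d/2\rfloor$ disjoint coordinate planes, run $J$ blocks as follows. Start with $\zeta_0=0$. In block $j$, play

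$$a_j=\tfrac12\,4^{j-J}(-\zeta_{j-1},1).$$

After the block, set $\zeta_j=\zeta_{j-1}+4^{-j}b_j$, where $b_j\in\{-1,1\}$ is the sign of the observed sum $S_j$, with ties set to $1$. If $d$ is odd, add one block that plays $e_d$. Then $dJ/3\le B\le dJ/2$, and all decisions have norm at most one.

In each plane take $u=4^J(1,\zeta_J)$. Then

$$b_j\langle u,a_j\rangle=\tfrac12\Big(1+b_j\sum_{l>j}b_l4^{j-l}\Big)\in[1/3,2/3].$$

If there is an extra block, let $u_d$ be the sign of its sum. It follows that $T\ge\frac13\sum_j|S_j|$, summed over all blocks.

The first two blocks in a plane contribute the Gram matrix

$$\frac{m\,16^{1-J}}4\begin{pmatrix}1&\pm4\\\pm4&17\end{pmatrix}.$$

The matrix in parentheses has determinant $1$ and trace $18$. Also $m\ge n/(dJ)\ge\sqrt n/J$. Therefore

$$\lambda_{\min}(V_n)\ge\tfrac29m\,16^{-J}\ge\sqrt n\,64^{-J}\ge\lambda_0.$$

*Step 5: choice of design.* Use the available design with the largest $B$, allowing (c) only for Theorem 2. Each candidate has $B\le k$. Maximality gives $d\le B$ and $\log(1/\delta)\le10B$. For Theorem 2, the inequality $\log(en/\lambda_0)\le9J+10$ also gives $d\log(en/\lambda_0)\le37B$, whether or not $J\ge2$. Hence $k\le47B$, as required in Step 3.

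By (EC.7), the chosen design has $T\ge Bs/60\ge K/600$ with probability at least $2\delta$. This proves (EC.6). □

## Appendix EC.3: Proofs for Section 4

*Proof of Theorem 3.* Replace $Q$ by

$$\tilde Q\phi(x)=\min_\nu\Big\{\int\phi\,d\nu+\Big(\int|x-z|\,d\nu(z)\Big)^2\Big\},$$

where $\nu$ ranges over probability measures on $[-1,1]$. Define $\tilde G$ accordingly. The objective is convex and continuous on a weakly compact convex set. The minimax theorem therefore shows that $\theta^*\in S_r(\rho)$ whenever $\rho^2\ge\sup_u\tilde G(u)$.

Let $\phi$ have mean zero, and put $q=\tilde Q\phi$ and $\gamma=-\int q\,d\mu$. On $[-1,1]$ we have $q\le\phi$ and $h:=q-\min\phi\in[0,4]$. Move $x$ to a minimizer of $\phi$ with probability $p=h(x)/8$, and otherwise leave it in place. This shows that

$$\phi(x)-q(x)\ge p\,h(x)-4p^2=h(x)^2/16.$$

Integrating gives $\mathrm{Var}(q)\le16\gamma$. Thus (EC.3) and (2) hold with $\mathcal R$ replaced by $k$.

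Besides duality and (2), Appendix EC.2.3 uses only concavity of $Q$, the identity $Q0=0$, the bound $Q\phi\le\min\phi+4$, and monotonicity of $s\mapsto Q[s\psi]+s$. All four hold for $\tilde Q$, which proves both coverage claims.

For the square loss, replacing each $\varepsilon_i$ by its mean shows that $S_r=S_o$.

For the inclusions, put $\Delta=\hat\theta-\theta$. The first follows by taking $\varepsilon_i=A_i^\top\Delta$, and the second is immediate. If $\theta\in S_r(\rho)$, then

$$c_1\|\Delta\|_{V_n}^2\le\sum_i\psi(Y_i-A_i^\top\theta)A_i^\top\Delta\le c_2\sum_i\mathbb E_\varepsilon|\varepsilon_i|\,|A_i^\top\Delta|\le c_2\rho\|\Delta\|_{V_n}.$$

Here the first inequality subtracts the equation for $\hat\theta$, and the second subtracts the equation defining $S_r$. □

## Appendix EC.4: Proofs for Section 5

*Proof of Proposition 1.* For $\epsilon=\pm1$, we have $\psi(\epsilon-v)=\epsilon-h(v)$, where $h(v)=v-\sin(\pi v)/\pi$. The function $h$ is odd and increasing, and

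$$\tfrac17\min(v^3,v)\le h(v)\le2\min(v^2,v^3)\qquad(v\ge0).$$

Put $\bar h(x)=h(2x)$ for $x\ge0$ and $\bar h(x)=h(x/2)$ for $x<0$. Comparing $v$ with $x$ in the first case and with $|x|/2$ in the second gives $h(x+v)\le\bar h(x)+8v^2$.

Let $\theta\in S_o(\rho)$ have perturbation $\varepsilon$. Let $S_j$ and $b_j$ be the sums of $\epsilon_i$ and $\varepsilon_i^2$ over the observations of $e_j$. On those observations, the estimating equation reads $\sum_ih(\theta_j+\varepsilon_i)=S_j$.

Suppose that $S_j>0$. Put $r=(S_j/m)^{1/3}\le1$ and $x=b_j/S_j$. Then $\bar h(\theta_j)\ge r^3(1-8x)$. If $x\le1/16$, this gives $\theta_j\ge r/4$. If $x>1/16$ and $\theta_j<0$, it gives $h(|\theta_j|/2)\le8xr^3$, and so $|\theta_j|\le112xr$. In all cases,

$$\theta_j\ge r(1/4-116x).$$

The case $S_j<0$ is symmetric. With $a_j=\mathrm{sign}(S_j)|S_j|^{2/3}m^{1/3}$, we conclude that

$$a^\top\theta\ge\tfrac14\sum_j|S_j|-116\rho^2\qquad\text{for all }\theta\in S_o(\rho).$$

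The fourth-moment bound gives $\mathbb E\sum_j|S_j|\ge\sqrt{nd}/2$. By the bounded differences inequality, $\sum_j|S_j|\ge\sqrt{nd}/4$ with probability at least $1-e^{-d/32}$. On this event the right side above is positive, because $116/2000<1/16$. Normalizing $a$ completes the proof. □

*Proof of Proposition 2.* Let $n=2L$ and $\theta^*=0$. In polar coordinates $\theta=(r\cos\omega,r\sin\omega)$, define the vector of predictions by

$$F(\theta)=\eta r^3h(\omega),\qquad h(\omega)=\big(\cos4^l\omega,\ \sin4^l\omega\big)_{l=0}^{L-1}.$$

Take $\Theta=\{\eta r^3\le2\}$. Each prediction is $C^2$ and positively homogeneous of degree three. Euler's identity $\nabla f_\theta^\top\theta=3f_\theta$ gives Assumption 3 of [7] with $\alpha=1/3$. The largest gradient norm on $\Theta$ is proportional to $\eta^{1/3}$, so we can choose $\eta$ to make $\kappa_f=1$. The other boundedness conditions hold by compactness, for any smooth reward.

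For every noise vector, $\langle\epsilon,h(\omega)\rangle=\sqrt2\sum_l\cos(4^l\omega-\omega_l)$ for some phases $\omega_l$. The $l$th cosine is at least $1/2$ on closed intervals of length $(2\pi/3)4^{-l}$. On each of them, $4^{l+1}\omega$ covers a range of length $2\pi+2\pi/3$, so it contains such an interval for $l+1$. By nesting,

$$M:=\max_\omega\langle\epsilon,h(\omega)\rangle\in[L/\sqrt2,\ \sqrt2L].$$

Since $\|h\|_2^2=L$, every least-squares estimate has $\eta r^3=M/L$. It lies in the interior of $\Theta$ and solves the first-order condition. The vectors $h$ and $h'$ are nonzero and orthogonal, so $\hat V$ is invertible. Euler's identity gives

$$\|\hat\theta-\theta^*\|_{\hat V}^2=9\|F(\hat\theta)\|_2^2=9M^2/L\ge9n/4.\qquad\square$$
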